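# GENERIC RANK-ONE STRUCTURE OF LIPSCHITZ CONTINUOUS GENERALIZED JACOBIANS IN THREE VARIABLES AND ITS FAILURE IN FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cubic convergence theorem of Peng and Tang assumes that the Clarke generalized Jacobian $\partial F$ is Lipschitz continuous as a set-valued mapping. We ask in which directions the values of such a generalized Jacobian can extend. Let $F$ be a locally Lipschitz mapping of at most three variables, and let $\partial F$ be locally Lipschitz or Hölder continuous. We prove that, for all $x$ in a dense open set, the subspace parallel to $\partial F(x)$ is spanned by rank-one matrices. Every subspace of this kind occurs. In four variables the conclusion fails, even for constant generalized Jacobians. We exhibit a 12-dimensional space of $4\times4$ matrices, whose rank-one elements span at most six dimensions, such that every convex body in a translate of it equals $\partial F(x)$ for some $F$ and all $x$. In two and three variables, the exceptional set can have positive measure, and Hölder continuity cannot be replaced by continuity.

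*Mathematics subject classification:* 49J52, 26B35, 42B15, 90C33.

*Key words:* Nonsmooth equations, Generalized Jacobian, Rank-one matrices, Spectral synthesis, Absolute value equations.

## 1. Introduction

Peng and Tang [13] recently proposed a two-step Gauss-Newton method for the system
$$F(x)=0, \tag{1.1}$$
where $F:\mathbf R^n\to\mathbf R^n$ is locally Lipschitz. Their quadratic rate rests on the usual strong semismoothness and nonsingularity conditions [14]. Their cubic rate uses a much less familiar hypothesis on the Clarke generalized Jacobian [7], namely the case $\alpha=1$ of
$$\partial F(x')\subset\partial F(x)+M\|x'-x\|^\alpha\mathbf B \tag{1.2}$$
for all $x,x'$ near the solution. Here $\mathbf B$ is the closed unit ball of matrices.

If $F$ is semismooth everywhere, (1.2) forces $\partial F$ to be single-valued (see Section 5). By itself, however, (1.2) admits mappings that are nonsmooth at every point. It is therefore natural to ask what (1.2) says about the sets $\partial F(x)$. For the absolute value equation (AVE), these sets are boxes whose edges are rank-one matrices. Rank-one matrices also describe the jump of a derivative across a hypersurface. This suggests the following question.

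> *If $\partial F$ is Lipschitz continuous, must the subspace parallel to $\partial F(x)$ be spanned by rank-one matrices, at least for generic $x$?*

For real-valued functions there is no restriction on the values of $\partial F$. Rockafellar [15] gave a function whose subdifferential is a fixed interval. Borwein, Moors and Wang [6] showed that every nonempty compact convex set is a constant Clarke subdifferential; see [4] for a characterization of subdifferential mappings. For vector-valued mappings, Bartl and Fabian [2] proved that every nonempty compact convex set of matrices is a generalized Jacobian at *one* point. Bartl, Fabian and Kolář [3] obtained the analogue for B-subdifferentials. These results do not prescribe $\partial F$ on an open set.

Rank-one conditions are classical for differential inclusions [1]. Suppose that $F'$ takes its values in a subspace $L$. If $L$ contains no rank-one matrix, then $F$ is smooth [12]. For general $L$ and in every dimension, Tartar's theory [18] shows that the component of $F'$ orthogonal to the rank-one elements of $L$ is compact in $L^2_{\rm loc}$ along bounded sequences. De Philippis and Rindler [8] proved a related theorem for singular parts of measures. But $\partial F$ records values that $F'$ takes on sets of arbitrarily small measure, so such results do not decide our question.

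We show that the answer depends on the dimension. Let $F$ map an open subset of $\mathbf R^n$ into $\mathbf R^m$.

- For $n\le3$, any $m$ and any $\alpha\in(0,1]$, the answer is yes on a dense open set (Theorem 3.1). Every subspace spanned by rank-one matrices occurs (Proposition 2.2).
- For $m,n\ge4$ the answer is no, even if $\partial F$ is constant (Theorem 4.2).

Thus, for square systems (1.1), the answer is affirmative exactly when $n\le3$. We also obtain two extensions of the results quoted above. For $n\le 3$, the component of $F'$ in Tartar's theorem is locally Hölder continuous whenever $F$ is Lipschitz (Theorem 3.2). In all dimensions, the single point in [2] can be replaced by any closed nowhere dense set, with $\partial F$ Lipschitz continuous (Proposition 4.1).

The threshold is a conical counterpart of a known phenomenon in harmonic analysis. The circle is a set of spectral synthesis (Herz [10]), whereas the sphere in $\mathbf R^3$ is not (Schwartz [16]); see also Domar [9]. Our positive result uses the decomposition into tubes of Seeger, Sogge and Stein [17]. Our counterexample combines John's integral representation for the ultrahyperbolic equation [11] with Schwartz's idea of differentiating across the surface that carries the spectrum.

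Section 2 contains notation and the basic examples. Sections 3 and 4 treat three and four variables, respectively. Section 5 returns to the setting of [13], and Section 6 lists what remains open.

## 2. Generalized Jacobians and Their Parallel Subspaces

Matrices carry the Frobenius inner product and norm. Let $\Omega\subset\mathbf R^n$ be open and let $F:\Omega\to\mathbf R^m$ be locally Lipschitz. The set $\partial F(x)$ is the convex hull of all limits of $F'(x_k)$, where $x_k\to x$ through points of differentiability. We call $\partial F$ *locally Hölder continuous* if every point has a neighborhood on which (1.2) holds for some $M>0$ and $\alpha\in(0,1]$.

For a nonempty convex set $K$ of matrices, put
$$\operatorname{par}K:=\operatorname{span}(K-K),\qquad L_F(x):=\operatorname{par}\partial F(x).$$
The relative interior of $K$ is $\operatorname{ri}K$. If $K$ is compact, its *width* in a unit direction $N$ is $\max_{V,V'\in K}\langle N,V-V'\rangle$.

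For a subspace $L$, let $L^{(1)}$ be the span of its rank-one elements. We call $L$ *rank-one generated* if $L=L^{(1)}$. This includes $L=\{0\}$.

We first recall a standard fact.

**Proposition 2.1.** *If $K$ is closed and convex and $F'\in K$ almost everywhere in an open set $U$, then $\partial F(x)\subset K$ for all $x\in U$.*

*Proof.* The derivatives of the mollifications of $F$ lie in $K$. They converge to $F'(y)$ at every point $y\in U$ of differentiability. □

The next construction is a variant of Rockafellar's example. Write $B(x,r)$ for an open ball in $\mathbf R^n$.

**Proposition 2.2.** *Let $A\in\mathbf R^{m\times n}$, let $a_1,\dots,a_d\in\mathbf R^m$, and let $\xi_1,\dots,\xi_d\in\mathbf R^n$ be unit vectors. There is a Lipschitz mapping $F:\mathbf R^n\to\mathbf R^m$ such that, for all $x$,*
$$\partial F(x)=K:=\Big\{A+\sum_{i=1}^d t_ia_i\xi_i^\top:\ |t_i|\le1\Big\}.$$
*In particular, every rank-one generated subspace is the parallel subspace of a constant generalized Jacobian.*

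*Proof.* Choose a sequence $(x_j,\sigma_j)$ in $\mathbf R^n\times\{-1,1\}^d$ that clusters at every point of this set. Let $r_j=c^j$, where $c>0$ is small in terms of $n$ and $d$. Put $g_i(t)=(\sigma_j)_i$ if $j$ is the largest index with $|t-\xi_i^\top x_j|<r_j$, and $g_i(t)=0$ if there is no largest such index. Define
$$F(x)=Ax+\sum_{i=1}^d a_i\int_0^{\xi_i^\top x}g_i(t)\,dt.$$
Then $F'\in K$ almost everywhere, so $\partial F(x)\subset K$.

The slabs $\{|\xi_i^\top(x-x_k)|<r_k\}$ with $i\le d$ and $k>j$ cover less than half of $B(x_j,r_j)$ if $c$ is small enough. Almost everywhere on the rest of this ball, $F'=A+\sum_i(\sigma_j)_ia_i\xi_i^\top$. Hence every vertex of $K$ belongs to every $\partial F(x)$. □

## 3. Rank-One Structure in at Most Three Variables

Let $\Sigma=\{\xi\in\mathbf R^3:1/4\le\|\xi\|\le4\}$. Let $\mathcal X$ be the space of bounded continuous functions on $\mathbf R^3$ whose Fourier transforms are supported in $\Sigma$. Put $D=-i\nabla$. Every function $\sigma$ that is smooth near $\Sigma$ defines a bounded operator $\sigma(D)$ on $\mathcal X$.

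For $\sigma\in C_c^\infty(\mathbf R^3)$, let $\|\sigma\|_{\mathcal A}$ be the $L^1$ norm of the convolution kernel of $\sigma(D)$. We use three elementary properties of this norm.

- **(A1)** $\|\sigma(D)u\|_\infty\le\|\sigma\|_{\mathcal A}\|u\|_\infty$.
- **(A2)** It is unchanged by invertible linear substitutions and by multiplication with $e^{ia^\top\xi}$, $a\in\mathbf R^3$.
- **(A3)** $\|\sigma\|_{\mathcal A}\le C\|\sigma\|_{C^2}$ for $\sigma$ supported in a fixed ball.

Property (A3) follows from the Cauchy-Schwarz inequality and Plancherel's theorem. We write $\xi=(\xi',\xi_3)$, and we fix $\beta\in C_c^\infty((-2,2))$ with $\beta=1$ on $[-1,1]$.

**Lemma 3.1.** *For every real homogeneous polynomial $p$ on $\mathbf R^3$ there are $C,\theta>0$ such that*
$$\|p(D)u\|_\infty\le C\|p(D)^2u\|_\infty^\theta\qquad\text{for all }u\in\mathcal X\text{ with }\|u\|_\infty\le1.$$

*Proof.* We may assume that $p\ne0$ has degree $d\ge1$. Put
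$$q(y)=p(y,1),\qquad h(\xi)=\xi_3\,q(\xi'/\xi_3)=\xi_3^{1-d}p(\xi).$$
By a partition of unity and a permutation of coordinates, it suffices to estimate $(\chi h)(D)u$ for a fixed $\chi\in C_c^\infty(\{\xi_3\ne0\})$. For $0<\delta\le1$, write
$$\chi h=\chi h\,\beta(h/\delta^2)+\sigma_\delta p^2,\qquad \sigma_\delta=\chi\,\xi_3^{2-2d}\,\frac{1-\beta(h/\delta^2)}{h}. \tag{3.1}$$
By (A3), $\|\sigma_\delta\|_{\mathcal A}\le C\delta^{-6}$.

Choose $\omega\in C_c^\infty(\mathbf R^2)$ with $\sum_{\nu\in\mathbf Z^2}\omega(\cdot-\nu)=1$. The first term on the right of (3.1) is the sum of the functions
$$\tau_\nu=\chi h\,\beta(h/\delta^2)\,\omega\Big(\frac{\xi'}{\delta\xi_3}-\nu\Big).$$
Suppose that $\tau_\nu\neq0$. Then $y_\nu:=\delta\nu$ lies in a fixed bounded set. Make the linear substitution $\xi=(sy_\nu+\delta v,s)$. The amplitude $\chi(sy_\nu+\delta v,s)\,\omega(v/s)$ is supported in a fixed compact subset of $\{s\ne0\}$ and is bounded in $C^2$. Taylor's formula gives
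$$\frac h{\delta^2}=\frac{s\,q(y_\nu)}{\delta^2}+\frac{\nabla q(y_\nu)^\top v}{\delta}+\rho_\nu(v,s),$$
where $\rho_\nu$ is bounded in $C^2$ on that compact set. These bounds are uniform in $\nu$ and $\delta$. The first two terms are linear in $(v,s)$.

Write $t\beta(t)=\int b(\mu)e^{i\mu t}d\mu$ with a Schwartz function $b$, and insert $t=h/\delta^2$. Then (A2) and (A3) yield
$$\|\tau_\nu\|_{\mathcal A}\le C\delta^2\int|b(\mu)|(1+\mu^2)\,d\mu\le C\delta^2.$$

We next count the nonzero $\tau_\nu$. For each of them, $|q|\le C\delta$ on the square $y_\nu+[0,\delta]^2$. Within a fixed bounded set, $\{|q|\le C\delta\}$ has area $O(\delta^{1/d})$. Indeed, after a rotation $q$ is a nonzero multiple of a monic polynomial in $y_1$ of degree at most $d$, and one factors it on each line $y_2=\text{const}$. Hence there are $O(\delta^{1/d-2})$ nonzero terms, and
$$\|(\chi h)(D)u\|_\infty\le C\delta^{1/d}+C\delta^{-6}\|p(D)^2u\|_\infty.$$
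The quantity $\|p(D)^2u\|_\infty$ is bounded independently of $u$. Take $\delta=\min\{1,\|p(D)^2u\|_\infty^{1/7}\}$, or let $\delta\to0$ if this quantity vanishes. □

Call $G:\mathbf R^3\to\mathbf R^m$ *admissible* if its components belong to $\mathcal X$ and $\|G\|_\infty\le1$. The derivatives of admissible mappings are uniformly bounded.

We shall use the Łojasiewicz inequality [5, Section 2.6]: if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^k\le C|f|$ for some $k$ and $C$.

**Lemma 3.2.** *Let $L\subset\mathbf R^{m\times3}$ be a subspace, let $P$ be the orthogonal projection onto $L^\perp$, and let $N\perp L^{(1)}$. There are $C,\theta>0$ such that*
$$\|\langle N,G'\rangle\|_\infty\le C\|PG'\|_\infty^\theta\qquad\text{for all admissible }G. \tag{3.2}$$

*Proof.* For an $\mathbf R^m$-valued function $g$ that is smooth near $\Sigma$, put $g(D)G=\sum_ig_i(D)G_i$. Call $g$ *negligible* if there are $C,\theta>0$ with $\|g(D)G\|_\infty\le C\|PG'\|_\infty^\theta$ for all admissible $G$.

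Sums of negligible functions are negligible, and so are their products with smooth scalar functions. The function $W\xi$ is negligible for every $W\in L^\perp$. Repeated use of Lemma 3.1 shows that, for a real homogeneous polynomial $q$ and $j\ge1$,
$$q^jg\text{ is negligible}\quad\Longrightarrow\quad qg\text{ is negligible}. \tag{3.3}$$
We must prove that $g_0(\xi):=N\xi$ is negligible.

Let $W_1,\dots,W_s$ span $L^\perp$, and let $S(\xi)$ have the columns $W_1\xi,\dots,W_s\xi$. If $a$ is orthogonal to these columns, then $a\xi^\top\in L$, and hence $a^\top N\xi=0$. Therefore
$$g_0(\xi)\in\operatorname{range}S(\xi)\qquad\text{for all }\xi\in\mathbf R^3. \tag{3.4}$$

*Step 1.* Let $Z\subset\mathbf R^3$ be nonempty. We construct a homogeneous polynomial $p_Z$ that is not identically zero on $Z$, and a vector $r_Z$ of homogeneous polynomials vanishing on $Z$, such that $p_Zg_0-r_Z$ is negligible.

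Let $k$ be the maximal rank of $S$ on $Z$. If $k=0$, take $p_Z=1$ and $r_Z=g_0$. Otherwise, let $T(\xi)$ consist of $k$ columns of $S(\xi)$ that are independent at some point of $Z$, and put
$$p_Z=\det(T^\top T),\qquad r_Z=p_Zg_0-T\operatorname{adj}(T^\top T)T^\top g_0.$$
At points of $Z$ where $p_Z\ne0$, the matrices $T$ and $S$ have the same range, so $r_Z=0$ by (3.4). Where $p_Z=0$, we have $T^\top T\operatorname{adj}(T^\top T)=0$. This implies $T\operatorname{adj}(T^\top T)=0$, and again $r_Z=0$. Finally, $p_Zg_0-r_Z$ is a polynomial combination of the columns of $S$, so it is negligible.

*Step 2.* Let $J$ be the set of nonzero real homogeneous polynomials $p$ for which $pg_0$ is negligible. Step 1 with $Z=\mathbf R^3$ shows that $J\neq\emptyset$. We claim that the common real zero set $Z_J$ of $J$ contains only finitely many lines through the origin.

Suppose otherwise, and fix $p\in J$. Some real irreducible factor $q$ of $p$ vanishes on infinitely many of these lines. Let $Z$ be their union. By Bézout's theorem in the projective plane, every real homogeneous polynomial vanishing on $Z$ is divisible by $q$. We may thus write $r_Z=qr_1$. Write also $p=q^jp_1$ with $q\nmid p_1$. The function
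$$q^{j+1}p_1r_1=p\,r_Z=p_Z(pg_0)-p(p_Zg_0-r_Z)$$
is negligible. By (3.3), so is $qp_1r_1=p_1r_Z$. Hence $p_1p_Z\in J$.

It follows that $p_1p_Z$ vanishes on $Z$ and is divisible by $q$. Since $q$ is prime, it divides $p_Z$. Then $p_Z$ vanishes on $Z$, contrary to Step 1.

*Step 3.* By Hilbert's basis theorem, finitely many elements of $J$ have the common zero set $Z_J$. Let $p_*$ be the sum of their squares. Then $p_*g_0$ is negligible and $p_*^{-1}(0)=Z_J$.

It suffices to show that $\chi g_0$ is negligible whenever the smooth function $\chi$ is supported sufficiently near a given point $\xi_0\in\Sigma$. If $\xi_0\notin Z_J$, we multiply $p_*g_0$ by $\chi/p_*$.

If $\xi_0\in Z_J$, choose orthonormal coordinates in which $\xi_0$ lies on the third axis. By Step 2, $Z_J$ coincides with this axis near $\xi_0$. The Łojasiewicz inequality gives $p_*(\xi)\ge c\|\xi'\|^k$ there. By (3.4), there is $W\in L^\perp$ with $W\xi_0=N\xi_0$. Then $r(\xi)=(N-W)\xi$ is a linear function of $\xi'$ alone, and $p_*r$ is negligible. For $0<\delta\le1$, write
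$$\chi r=\chi r\,\beta(\|\xi'\|/\delta)+\frac{\chi\,(1-\beta(\|\xi'\|/\delta))}{p_*}\;p_*r.$$
The first term has $\mathcal A$-norm $O(\delta)$, as the substitution $\xi'=\delta v$ shows. By (A3), the fraction has $\mathcal A$-norm $O(\delta^{-l})$ for some $l$. Thus
$$\|(\chi r)(D)G\|_\infty\le C\delta+C\delta^{-l}\|PG'\|_\infty^\theta.$$
Optimizing in $\delta$ shows that $\chi r$ is negligible, and therefore so is $\chi g_0$. □

We now transfer (3.2) to Lipschitz mappings. Fix a real Schwartz function $\varphi$ whose Fourier transform is $1$ for $\|\xi\|\le1$ and $0$ for $\|\xi\|\ge2$. Put $\varphi_k=2^{3k}\varphi(2^k\cdot)$.

**Lemma 3.3.** *Suppose that (3.2) holds for a pair $(L,N)$. Let $F:\mathbf R^3\to\mathbf R^m$ be Lipschitz and differentiable at $x$. Suppose that, for some matrix $V$ and some $\alpha\in(0,1]$,*
$$\|P(F'(y)-V)\|\le M\|y-x\|^\alpha\qquad\text{for almost all }y\in\mathbf R^3. \tag{3.5}$$
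*Then, for all $k\ge0$,*
$$|\langle N,F'(x)-(\varphi_k*F')(x)\rangle|\le C\,2^{-k\alpha\theta/2}. \tag{3.6}$$
*Here $C$ depends only on $M$, $\alpha$, the Lipschitz constant of $F$ and the constants in (3.2).*

*Proof.* Let $\kappa=\varphi_0-\varphi_{-1}$ and
$$H(y)=2^k\int\kappa(z)F\big(x+2^{-k}(y-z)\big)\,dz.$$
Since $\int\kappa=0$, the mapping $H$ is bounded uniformly in $k$ and $x$. Its spectrum lies in $\{1/2\le\|\xi\|\le2\}$. Using $\int\kappa=0$ together with (3.5), we also have
$$H'(0)=\big((\varphi_k-\varphi_{k-1})*F'\big)(x),\qquad\|PH'(y)\|\le C2^{-k\alpha}(1+\|y\|)^\alpha.$$

Take a real even Schwartz function $\gamma$ with $\gamma(0)=1$ and spectrum in $\{\|\xi\|\le1/4\}$. Then $G(y)=\gamma(2^{-k/2}y)H(y)$ becomes admissible after division by a fixed constant. Moreover,
$$G'(0)=H'(0),\qquad \|PG'\|_\infty\le C2^{-k\alpha/2}.$$
So (3.2) gives $|\langle N,H'(0)\rangle|\le C2^{-k\alpha\theta/2}$. Differentiability at $x$ implies $(\varphi_k*F')(x)\to F'(x)$, and summation over $k$ gives (3.6). □

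**Theorem 3.1.** *Let $n\le3$, let $\Omega\subset\mathbf R^n$ be open, and let $F:\Omega\to\mathbf R^m$ be locally Lipschitz. If $\partial F$ is locally Hölder continuous, then $L_F(x)$ is rank-one generated for all $x$ in a dense open subset of $\Omega$.*

*Proof.* Adding dummy variables, we may assume that $n=3$.

The integer $\dim L_F(x)$ is lower semicontinuous in $x$. So every nonempty open subset of $\Omega$ contains a ball $U$ on which it is constant. The vertices of a simplex of maximal dimension in $\partial F(x)$ can be approximated by elements of $\partial F(x')$ when $x'$ is near $x$. Consequently the projection $P_x$ onto $L_F(x)^\perp$ is continuous on $U$. After shrinking $U$, there is also $w>0$ such that
$$\partial F(x)\text{ has width at least }w\text{ in every unit direction of }L_F(x),\qquad x\in U. \tag{3.7}$$
It suffices to prove that $E=\{x\in U:L_F(x)\ne L_F(x)^{(1)}\}$ is nowhere dense.

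We may assume that $F$ is Lipschitz and satisfies (1.2) on the concentric ball of twice the radius. Extend $F$ from that ball to a Lipschitz mapping on $\mathbf R^3$. After increasing $M$, condition (3.5) holds for every $x\in U$, with $P=P_x$ and $V\in\partial F(x)$.

Let $\Lambda>0$ bound $\|F'\|$ and all $\|\varphi_k*F'\|$. Fix $0<\varepsilon<w/(6\Lambda)$ and a finite $\varepsilon$-net $\{N_i\}$ in the unit sphere of $\mathbf R^{m\times3}$. Let $E_{ij}$ be the set of $x\in U$ for which there is a unit matrix $N\in L_F(x)$ such that

- $\|N-N_i\|\le\varepsilon$, and
- (3.2) holds for $(L_F(x),N)$ with $C=j$ and $\theta=1/j$.

By Lemma 3.2, the countably many sets $E_{ij}$ cover $E$. Each is closed in $U$, because for fixed $G$ both sides of (3.2) are continuous in $(P,N)$.

Suppose that $E_{ij}$ contains a ball $U'$. Lemma 3.3 gives
$$|\langle N_i,F'-\varphi_k*F'\rangle|\le2\Lambda\varepsilon+C2^{-k\alpha/(2j)}\qquad\text{almost everywhere in }U'.$$
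The function $\varphi_k*F'$ is continuous. Applying Proposition 2.1 on small balls and then letting $k\to\infty$, we find that $\partial F(x)$ has width at most $4\Lambda\varepsilon$ in the direction $N_i$, for every $x\in U'$. Its width in the associated direction $N\in L_F(x)$ is then at most $6\Lambda\varepsilon<w$. This contradicts (3.7). Hence $E$ is meagre.

By the Tarski-Seidenberg theorem [5], the orthogonal projections whose kernels are not rank-one generated form a semialgebraic set. Since $x\mapsto P_x$ is continuous, $E$ is a finite union of locally closed sets. A locally closed set that is dense in some ball contains a ball, and so it is not meagre. Therefore $E$ is nowhere dense. □

Theorem 3.1 and Proposition 2.2 together give the following characterization.

**Corollary 3.1.** *For $n\le3$, a subspace of $\mathbf R^{m\times n}$ is the parallel subspace of a generalized Jacobian that is constant on a nonempty open set if and only if it is rank-one generated.*

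When $F'$ lies in a fixed affine subspace, no continuity of $\partial F$ is needed and there is no exceptional set.

**Theorem 3.2.** *Let $n\le3$, and let $F:\Omega\to\mathbf R^m$ be locally Lipschitz with $F'\in A+L$ almost everywhere, where $L$ is a subspace. Then the component of $F'$ orthogonal to $L^{(1)}$ agrees almost everywhere with a locally Hölder continuous function. In particular, $L_F(x)\subset L^{(1)}$ for every $x\in\Omega$.*

*Proof.* Reduce to $n=3$, localize to a ball $U$ and extend $F$ as above. Condition (3.5) holds uniformly for $x\in U$, with $V=A$ and $\alpha=1$. Let $N\perp L^{(1)}$. By (3.6), the function $\langle N,F'\rangle$ is within $C2^{-k\theta/2}$ of $\langle N,\varphi_k*F'\rangle$ almost everywhere in $U$. The latter function has Lipschitz constant $O(2^k)$. Optimizing in $k$ gives Hölder continuity with exponent $\theta/(2+\theta)$. The last assertion follows from Proposition 2.1. □

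**Remark 3.1.** A weaker statement holds in every dimension. If $L$ contains no rank-one matrix, then $S(\xi)$ is surjective for $\xi\ne0$, and $g_0=SS^\top(SS^\top)^{-1}g_0$ gives (3.2) directly. The arguments after Lemma 3.2 do not otherwise depend on $n$. Hence, for any $n$, local Hölder continuity of $\partial F$ implies that on a dense open set $L_F(x)$ is either $\{0\}$ or contains a rank-one matrix.

## 4. Failure in Four Variables

Call a subspace $L\subset\mathbf R^{m\times n}$ *flexible* if, for all $T\in L$ and $\varepsilon>0$, there is a $C^1$ mapping $G:\mathbf R^n\to\mathbf R^m$ with bounded derivative such that
$$G'\in L\text{ everywhere},\qquad G'=T\text{ near }0,\qquad\|G'(x)\|\le\varepsilon\text{ for large }\|x\|. \tag{4.1}$$
By linearity, it suffices to check this for $T$ in a spanning set. The whole space $\mathbf R^{m\times n}$ is flexible, since we can multiply $Tx$ by a cutoff function.

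**Lemma 4.1.** *Let $L$ be flexible, $T\in L$ and $\varepsilon,r>0$. In (4.1) one can require that $\|G'(x)\|\le\varepsilon$ for $\|x\|\ge r$, and that $G'$ is everywhere within $\varepsilon$ of the segment $[0,T]$. If $L=\mathbf R^{m\times n}$, one can also require $G(x)=0$ for $\|x\|\ge r$.*

*Proof.* Take $G_0$ as in (4.1), with compact support if $L$ is the whole space. By rescaling, we may assume that $\|G_0'\|\le\varepsilon/2$ for $\|x\|\ge r$, and that $G_0$ vanishes there in the latter case. Choose $a\in(0,1)$ with $G_0'=T$ for $\|x\|\le ar$. Put
$$G(x)=\frac1k\sum_{i=0}^{k-1}a^iG_0(a^{-i}x).$$
For each $x$, all but at most one of the matrices $G_0'(a^{-i}x)$ either equal $T$ or have norm at most $\varepsilon/2$. It suffices to take $k\ge2\|G_0'\|_\infty/\varepsilon$. □

**Theorem 4.1.** *Let $K$ be a nonempty compact convex set such that $L=\operatorname{par}K$ is flexible. There is a Lipschitz mapping $F:\mathbf R^n\to\mathbf R^m$ with $\partial F(x)=K$ for all $x$.*

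*Proof.* Choose $(x_j,T_j)\in\mathbf R^n\times\operatorname{ri}K$, $j\ge1$, clustering at every point of $\mathbf R^n\times K$. We construct $C^1$ mappings $F_j$ whose derivatives take values in compact sets $K_j\subset\operatorname{ri}K$. We also construct balls $U_j^0\subset U_j$ centered at $x_j$. Start with a linear $F_0$ such that $F_0'\in\operatorname{ri}K$, and put $K_0=\{F_0'\}$.

Given $F_{j-1}$, choose $0<\varepsilon_j\le2^{-j}$ such that
$$K_j:=\operatorname{conv}(K_{j-1}\cup\{T_j\})+2\varepsilon_j(\mathbf B\cap L)\subset\operatorname{ri}K.$$
Choose $0<r_j\le2^{-j}$ so small that $U_j=B(x_j,r_j)$ satisfies
$$\|F_{j-1}'-F_{j-1}'(x_j)\|\le\varepsilon_j\text{ on }U_j,\qquad|U_j|\le2^{-j}|U_i^0|\quad(1\le i<j).$$
Apply Lemma 4.1 with $T=T_j-F_{j-1}'(x_j)$, $\varepsilon_j$ and $r_j$, and translate the resulting mapping to $x_j$. Call it $G_j$, and set $F_j=F_{j-1}+G_j$. Let $U_j^0\subset U_j$ be a ball about $x_j$ on which $G_j'=T$.

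On $U_j$, the derivative $F_j'$ is within $2\varepsilon_j$ of the segment $[F_{j-1}'(x_j),T_j]$. Elsewhere it is within $\varepsilon_j$ of $F_{j-1}'$. All these differences lie in $L$, so $F_j'\in K_j$ everywhere.

Almost every point lies in only finitely many $U_j$. Hence $F_j'$ converges boundedly almost everywhere. A subsequence of $F_j-F_j(0)$ converges locally uniformly to a Lipschitz mapping $F$, and $F'=\lim F_j'\in K$ almost everywhere. Thus $\partial F(x)\subset K$.

The set $U_i^0\setminus\bigcup_{j>i}U_j$ has positive measure. Almost everywhere on it,
$$\|F'-T_i\|\le\sum_{j\ge i}\varepsilon_j\le2^{1-i}.$$
The choice of $(x_i,T_i)$ now gives $K\subset\partial F(x)$ for every $x$. □

It remains to find a flexible subspace that is not rank-one generated. Identify $\mathbf R^4$ with $\mathbf C^2$, write mappings as $(z,w)\mapsto(u,v)$, and use subscripts for Wirtinger derivatives. Let $L_*$ be the space of real-linear mappings satisfying
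$$u_{\bar z}=\overline{u_w},\qquad v_{\bar z}-\overline{v_w}=u_{\bar z}. \tag{4.2}$$
These are four independent real equations, so $\dim L_*=12$. A $C^1$ mapping has its derivative in $L_*$ exactly when it solves (4.2).

**Lemma 4.2.** *Every rank-one element of $L_*$ has $u=0$. Hence $\dim L_*^{(1)}\le6$.*

*Proof.* A rank-one mapping has the form $(u,v)=(a\ell,b\ell)$, where $a,b\in\mathbf C$ and
$$\ell=\bar\mu z+\mu\bar z+\bar\nu w+\nu\bar w,\qquad(\mu,\nu)\ne(0,0).$$
Equations (4.2) become $a\mu=\bar a\nu$ and $b\mu-\bar b\nu=a\mu$. If $a\ne0$, the first gives $|\mu|=|\nu|\ne0$. Dividing the second by $a\mu=\bar a\nu$ yields $b/a-\overline{(b/a)}=1$, which is impossible. The elements of $L_*$ with $u=0$ form a six-dimensional space. □

**Lemma 4.3.** *The space $L_*$ is flexible.*

*Proof.* *Step 1: solutions of (4.2).* Let $h_0$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\varepsilon\le1$ and $\zeta\in\mathbf C$, put $h(\zeta)=h_0(\varepsilon\log|\zeta|)$, with $h(0)=1$. Fix $c_1,c_2,c_3\in\mathbf C$ and define
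$$c(t)=c_1e^{-2it}+c_2+\bar c_3e^{2it},\qquad f(\zeta,t)=2\operatorname{Re}\big(c(t)\zeta\big)\,h(\zeta),$$
$$u(z,w)=\frac1{2\pi}\int_0^{2\pi}e^{it}f(ze^{it}+we^{-it},t)\,dt.$$
Then $u_{\bar z}$ and $u_w$ are the averages over $t$ of $f_{\bar\zeta}$ and $f_\zeta$, respectively. Since $f$ is real, $u_{\bar z}=\overline{u_w}$. Near the origin,
$$u=c_1z+c_2w+\bar c_2\bar z+c_3\bar w,$$
which is the general real-linear solution of this equation.

Let $\mathcal E=z\partial_z+\bar z\partial_{\bar z}$. This operator commutes with complex conjugation, $\partial_w$ and $\partial_{\bar w}$. Moreover,
$$\partial_z\mathcal E=(\mathcal E+1)\partial_z,\qquad\partial_{\bar z}\mathcal E=(\mathcal E+1)\partial_{\bar z}. \tag{4.3}$$
It follows that both $(u,\mathcal Eu)$ and $(0,u)$ solve (4.2). Near the origin they are linear and independent of $\varepsilon$. As $c_1,c_2,c_3$ vary, their derivatives at the origin span $L_*$.

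By (4.3), it remains to prove that
$$u'\to0\text{ at infinity},\qquad\|\mathcal E(u')\|_\infty\le C\varepsilon, \tag{4.4}$$
with $C$ independent of $\varepsilon$.

*Step 2: decay.* Each first derivative of $u$ is a linear combination, with coefficients independent of $\varepsilon$, of integrals
$$Q(z,w)=\int_0^{2\pi}e^{ikt}g(ze^{it}+we^{-it})\,dt,\qquad k\in\mathbf Z,\ |k|\le4.$$
Here $g$ is a first Wirtinger derivative of $\zeta h$ or $\bar\zeta h$. Thus $g$ is smooth, even and compactly supported, and
$$|\nabla g(\zeta)|\le C\varepsilon|\zeta|^{-1},\qquad|\nabla^2g(\zeta)|\le C\varepsilon|\zeta|^{-2}. \tag{4.5}$$

Fix $(z,w)\ne0$, and put $s=|z|-|w|$ and $R=|z|+|w|$. Choose $t_0$ and a complex number $\omega$ of modulus one such that $ze^{it_0}=|z|\omega$ and $we^{-it_0}=-|w|\omega$. For $t=t_0+\tau$, the argument of $g$ is
$$\zeta(\tau)=\omega(s\cos\tau+iR\sin\tau),\qquad|\zeta(\tau)|\ge\max\{|s|,R|\sin\tau|\}. \tag{4.6}$$
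Since $g$ has compact support, $Q\to0$ as $R\to\infty$. This proves the first part of (4.4).

*Step 3: cancellation.* Differentiation under the integral expresses $\mathcal EQ$ as a sum of two terms, each of modulus
$$|z|\,\Big|\int_{-\pi}^{\pi}e^{il\tau}\gamma(\zeta(\tau))\,d\tau\Big|. \tag{4.7}$$
Here $l=k\pm1$, and $\gamma$ is $g_\zeta$ or $g_{\bar\zeta}$. In particular, $\gamma$ is odd. The sum of the integrands at $\tau$ and $-\tau$ is therefore
$$e^{-il\tau}\big[\gamma(\zeta(\tau))-\gamma(-\zeta(-\tau))\big]+2i\sin(l\tau)\,\gamma(\zeta(\tau)).$$
By (4.5), (4.6) and $|\sin l\tau|\le|l||\sin\tau|$, the last term has modulus at most $C\varepsilon/R$.

The bracket vanishes if $s=0$. Otherwise, consider the segment joining $\zeta(\tau)$ and $-\zeta(-\tau)$. Its length is at most $2|s|$, its distance from the origin is at least $R|\sin\tau|$, and its endpoints have modulus at least $|s|$. By (4.5), the modulus of the bracket is at most
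$$C\varepsilon\min\Big\{\frac1{|s|},\ \frac{|s|}{R^2\sin^2\tau}\Big\}.$$
The integral of this bound over $[0,\pi]$ is at most $C\varepsilon/R$. Since $|z|\le R$, the expression (4.7) is at most $C\varepsilon$. This proves (4.4). □

**Theorem 4.2.** *For every compact convex set $K\subset\mathbf R^{4\times4}$ with $\operatorname{par}K=L_*$, there is a Lipschitz mapping $F:\mathbf R^4\to\mathbf R^4$ with $\partial F(x)=K$ for all $x$. Consequently, the conclusions of Theorems 3.1 and 3.2 fail whenever $m,n\ge4$. If $m=n\ge4$, they fail for a mapping whose generalized Jacobian is constant and consists of nonsingular matrices.*

*Proof.* The first assertion follows from Theorem 4.1 and Lemma 4.3. By Lemma 4.2, $L_*\ne L_*^{(1)}$. Take $K=I+\frac12(\mathbf B\cap L_*)$, whose elements are nonsingular. In higher dimensions use $(x,y)\mapsto(F(x),0)$, or $(x,y)\mapsto(F(x),y)$ in the square case. □

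The same construction shows that the other restrictions in Theorem 3.1 cannot be dropped.

**Proposition 4.1.** *Let $m,n$ be arbitrary, and let $K\subset\mathbf R^{m\times n}$ be nonempty, compact and convex.*

*(i) For every nonempty closed nowhere dense set $Z\subset\mathbf R^n$, there is a Lipschitz mapping $F$ with*
$$\partial F(x)=K+\min\{1,\operatorname{dist}(x,Z)\}\,\mathbf B\qquad\text{for all }x.$$

*(ii) There are a Lipschitz mapping $F$ and a continuous matrix function $Y$ with $\partial F(x)=K+Y(x)$ for all $x$.*

*Proof.* In both parts we repeat the proof of Theorem 4.1. We apply Lemma 4.1 to the whole matrix space, so that $G_j$ vanishes outside $U_j$.

(i) Denote the prescribed set by $\mathcal K(x)$. Choose $x_j\notin Z$ and $T_j\in\operatorname{int}\mathcal K(x_j)$ so that $(x_j,T_j)$ clusters at every point of the graph of $\mathcal K$. Start with a constant $F_0'\in K$. In place of $F_j'\in K_j$, maintain
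$$F_j'(x)\in\operatorname{int}\mathcal K(x)\quad(x\notin Z),\qquad F_j'(x)=F_0'\quad(x\in Z).$$
This is possible for small $\varepsilon_j$ and $r_j$. Indeed, $U_j$ then misses $Z$, and the closed $2\varepsilon_j$-neighborhood of $[F_{j-1}'(x_j),T_j]$ lies in $\operatorname{int}\mathcal K(x)$ for every $x\in U_j$.

In the limit, $F'(x)\in\mathcal K(x)$ almost everywhere. Continuity of $\mathcal K$ and Proposition 2.1 give $\partial F(x)\subset\mathcal K(x)$. The reverse inclusion follows as before.

(ii) Write $G_j'=\Pi_j+Y_j$, where $\Pi_j(x)$ is the point of $[0,T]$ nearest to $G_j'(x)$. Both terms are continuous and vanish outside $U_j$, and $\|Y_j\|\le\varepsilon_j$. Make all choices in the proof of Theorem 4.1 with $X_j=F_0'+\sum_{i\le j}\Pi_i$ in place of $F_j'$.

Then $X_j$ converges almost everywhere to a function $X$ with values in $K$. Also $\|X-T_i\|\le2^{1-i}$ on a subset of $U_i$ of positive measure. The series $Y=\sum_jY_j$ converges uniformly, and $F'=X+Y$ almost everywhere. Hence $\partial F(x)=K+Y(x)$. □

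**Remark 4.1.** Let $m=n\in\{2,3\}$ and let $K$ be the segment $[I,2I]$, whose parallel subspace contains no rank-one matrix.

(i) The set $Z$ in Proposition 4.1(i) may have positive measure. So Theorem 3.1 does not hold with "almost everywhere" in place of "on a dense open set", even for $\alpha=1$.

(ii) By Proposition 4.1(ii), the conclusion of Theorem 3.1 can fail at every point if $\partial F$ is merely continuous.

## 5. Application to Semismooth Equations and the Absolute Value Equation

### 5.1. Semismooth equations

Recall that $F$ is semismooth at $x^*$ if it is directionally differentiable there and
$$F(y)-F(x^*)-V_y(y-x^*)=o(\|y-x^*\|),\qquad V_y\in\partial F(y),\quad y\to x^*.$$
It is strongly semismooth at $x^*$ if the remainder is $O(\|y-x^*\|^2)$. The following elementary observation relates the preceding sections to [13].

**Proposition 5.1.** *Suppose that (1.2) holds near $x^*$ with $\alpha=1$. The following are equivalent:*

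*(i) $F$ is semismooth at $x^*$;*

*(ii) $\partial F(x^*)$ is a singleton;*

*(iii) $F$ is strongly semismooth at $x^*$.*

*If $F$ is semismooth at every point near $x^*$, then it is differentiable near $x^*$ with a Lipschitz continuous derivative.*

*Proof.* Assume (i), and let $V\in\partial F(x^*)$ and $d\in\mathbf R^n$. By (1.2), there are $V_t\in\partial F(x^*+td)$ with $V_t\to V$ as $t\downarrow0$. Semismoothness gives $Vd=F'(x^*;d)$. This determines $V$ and proves (ii).

If $\partial F(x^*)=\{V\}$, then $\|V_y-V\|\le M\|y-x^*\|$ for all $V_y\in\partial F(y)$. Hence
$$\|F(y)-F(x^*)-V(y-x^*)\|\le M\|y-x^*\|^2.$$
These two estimates give (iii), which implies (i). The last assertion follows by applying the equivalence at every nearby point. □

Semismoothness everywhere is part of [13, Assumption 3.1]. The cubic convergence result [13, Theorem 4.2] therefore concerns mappings of class $C^{1,1}$ near the solution.

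The remaining hypotheses at the solution do not force this. Apply Proposition 4.1(i) with $K=\{I\}$ and $Z=\{0\}$, and subtract $F(0)$. The resulting mapping has a Lipschitz continuous generalized Jacobian. It is strongly semismooth at the solution $0$, and $\partial F(0)=\{I\}$. Nevertheless, it is not $C^1$ on any nonempty open set.

### 5.2. Absolute value equation

For $F(x)=Ax-|x|-b$ we have
$$L_F(x)=\operatorname{span}\{e_ie_i^\top:\ x_i=0\}.$$
This mapping is semismooth. By Proposition 5.1, the sufficient condition given in [13] is thus also necessary: $\partial F$ is Lipschitz continuous near $x^*$ if and only if $x^*$ has no zero component.

The largest generalized Jacobian of the AVE is $\{A-\operatorname{diag}(t):t\in[-1,1]^n\}$. By Proposition 2.2, this box is the constant generalized Jacobian of another Lipschitz mapping. By contrast, Remark 3.1 shows that for $n\ge2$ its diagonal $\{A-tI:|t|\le1\}$ is not a constant generalized Jacobian on any nonempty open set.

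## 6. Conclusions

In at most three variables, a Lipschitz or Hölder continuous generalized Jacobian has a rank-one generated parallel subspace on a dense open set, and every such subspace occurs. With at least four variables and four components, the conclusion fails even for constant generalized Jacobians. This answers the question of Section 1 for all square systems.

Two problems are not settled here. The first is the rectangular case $m\in\{2,3\}$, $n\ge4$. The second is to determine which convex sets with a given parallel subspace are constant generalized Jacobians. Theorem 4.1 answers this only for flexible subspaces.
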